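\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}

\newcommand{\setb}{\{0,1\}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}[2]{{#1}|_{#2}}

\title{The Optimal Constant for the VC-Dimension\\ of Similarity Hypothesis Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis space $\cH\subseteq\setb^X$ induces a \emph{similarity hypothesis space} $\cH^{(s)}$, whose members record which pairs of points receive equal labels. Herbster, Rubenstein and Townsend proved that the VC-dimension of $\cH^{(s)}$ is at most $4.55$ times that of $\cH$, and conjectured that the correct factor is $2$. We show that the optimal factor is $\delta^*=1/\alpha\approx 4.4035$, where $\alpha\in(0,\frac12)$ solves $H(\alpha)+\alpha=1$ and $H$ is the binary entropy function. The bound with factor $\delta^*$ holds for every hypothesis space, and there are spaces of VC-dimension $D$ whose similarity spaces have VC-dimension $\delta^*D-O(D^{2/3}\log D)$. In particular, the conjecture is false.
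\end{abstract}

\section{Introduction}
Suppose that we want to learn to tell two species of bird apart from photographs. One teacher names the species in each photograph. Another holds up two photographs at a time and says only whether they show the same species. How much harder can it be to learn to predict the answers of the second teacher than those of the first?

For learning from random examples, the natural measure of difficulty is the \emph{VC-dimension}~\cite{VC71}. At fixed accuracy and confidence, it determines the number of examples needed up to a constant factor~\cite{BEHW89,EHKV89}. If the first teacher is described by a hypothesis space $\cH$, then the second is described by the similarity space $\cH^{(s)}$, and we are asking for the largest possible ratio of their VC-dimensions. Theorem~\ref{thm:main} determines the supremum of this ratio exactly. The upper bound comes from a version of Sauer's lemma for pairs. The matching lower bound comes from a construction which combines a covering code with a code that can be list decoded from erasures.

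\subsection*{Related work}
Our starting point is the theorem of Herbster, Rubenstein and Townsend~\cite[Theorem~1]{HRT15} that
\[
d(\cH)-1\le d(\cH^{(s)})\le 4.55\,d(\cH)\,,
\]
where $d$ denotes VC-dimension. It was motivated by a result for the online mistake bound model~\cite{GHP13}. They observed that the first inequality is tight, showed that sparse vectors give a ratio of $2$, and conjectured that $2$ can replace $4.55$. We know of no previous improvement to either number. Their upper bound applies Sauer's lemma~\cite{VC71,Sauer72,Shelah72} to the endpoints of a shattered set of pairs. The same counting argument is used for functions of tuples of points in~\cite[Theorem~6]{ST12}, and for symmetric differences of hypotheses in~\cite[Lemma~A.5]{CM26}. For unions of $k$ hypotheses, counting is known to give the right order of growth in $k$~\cite{EA07}.

We borrow several tools. The reduction of monomials in our upper bound is taken from the linear-algebraic proof of Sauer's lemma~\cite{BF92,Gurvits97,Smolensky97}; see also~\cite[Lemma~1.3]{DM18}. What we add is that, over $\F_2$, similarity labels need only those monomials which use at most one endpoint of each pair. The resulting binomial sum also occurs in the Sauer lemma of Haussler and Long~\cite{HL95} for three-valued functions. In the lower bound, covering by random translates~\cite{CHLL97} and list decoding of random codes from erasures~\cite{Guruswami03} are both standard. Our contribution is the way they are combined to control the VC-dimension. We include the short proofs of these tools.

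\section{The extremal VC-dimension of similarity spaces}
Throughout, a hypothesis space is a nonempty set $\cH\subseteq\setb^X$. For $S\subseteq X$ we write $\pr{h}{S}$ for the restriction of $h$ to $S$, and $\pr{\cH}{S}$ for the set of restrictions of members of $\cH$. We say that $\cH$ \emph{shatters} $S$ if $\pr{\cH}{S}=\setb^S$. The VC-dimension $d(\cH)$ is the supremum of the sizes of the finite sets that $\cH$ shatters. We put $[n]:=\{1,\ldots,n\}$, take logarithms to base $2$, and add binary vectors modulo $2$.

The \emph{binary entropy} is $H(p):=-p\log p-(1-p)\log(1-p)$. We will need the standard estimate
\begin{equation}\label{eq:binom}
\binom{n}{r}\ge \frac{2^{nH(r/n)}}{n+1}\qquad(0<r<n)\,.
\end{equation}
It holds because, for $p=r/n$, the $n+1$ terms $\binom nj p^j(1-p)^{n-j}$ sum to $1$ and the term with $j=r$ is the largest. The function $H(p)+p$ increases strictly from $0$ to $\frac32$ on $[0,\frac12]$, so there is a unique $\alpha\in(0,\frac12)$ with
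\begin{equation}\label{eq:alpha}
H(\alpha)+\alpha=1\,.
\end{equation}
Numerically $\alpha=0.22709\ldots$, and in particular $\alpha<\frac14$.

Following~\cite{HRT15}, for $h\in\setb^X$ and $(w,x)\in X\times X$ let $h^{(s)}(w,x):=\one[h(w)=h(x)]$, and let $\cH^{(s)}:=\{h^{(s)}:h\in\cH\}$. The quantity we study is
\[
\Delta(D):=\sup\{d(\cH^{(s)}) : d(\cH)=D\}\,,
\]
where the supremum is over all hypothesis spaces on all sets $X$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every integer $D\ge0$,
\[
\delta^* D-C D^{2/3}\log(D+1)\;\le\;\Delta(D)\;\le\;\delta^* D\,,
\]
with $\delta^*=1/\alpha\approx4.4035$. Thus $d(\cH^{(s)})\le\delta^*d(\cH)$ for every hypothesis space $\cH$, and no smaller constant has this property.
\end{theorem}

\begin{proof}
We begin with the left hand inequality. For each integer $n\ge4$ we will construct a space $\cH_n$ with
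\begin{equation}\label{eq:goal}
d(\cH_n^{(s)})\ge n^3\qquad\text{and}\qquad d(\cH_n)\le\alpha n^3+3n^2\log n\,.
\end{equation}
Let $M:=n^3$ and partition $[M]$ into $n^2$ \emph{blocks} of size $n$. Let $r:=\lceil\alpha n\rceil$, and let $B\subseteq\setb^M$ be the set of vectors with at most $r$ ones in each block. Since $\alpha\le r/n\le\frac12$, we have $H(r/n)\ge H(\alpha)=1-\alpha$, and~\eqref{eq:binom} gives
\[
|B|\ge\binom nr^{n^2}\ge 2^{(1-\alpha)M}(n+1)^{-n^2}\,.
\]
Set
\[
\kappa:=\left\lceil\alpha M+n^2\log(n+1)+\log M\right\rceil,\qquad K:=2^\kappa,\qquad q:=\kappa+2n^2\,.
\]
Then $K|B|\ge M2^M$ and $rn^2\le\alpha M+n^2\le q$.

\medskip\noindent
\emph{Two codes.} We claim that there are vectors $c^1,\ldots,c^K$ and $\sigma^1,\ldots,\sigma^K$ in $\setb^M$ such that
\begin{itemize}
\item[(a)] the translates $c^1+B,\ldots,c^K+B$ cover $\setb^M$;
\item[(b)] for every $I\subseteq[M]$ with $|I|\ge q$ and every $\tau\in\setb^I$, at most $n$ indices $k\in[K]$ satisfy $\pr{\sigma^k}{I}=\tau$.
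\end{itemize}
Choose all $2K$ vectors independently and uniformly at random. A fixed vector lies in $c^k+B$ with probability $|B|/2^M$, so (a) fails with probability at most
\[
2^M\left(1-|B|/2^M\right)^K\le 2^Me^{-M}<\tfrac12\,.
\]
There are at most $3^M$ choices of $(I,\tau)$ in (b). For each of them, any given $n+1$ indices all satisfy $\pr{\sigma^k}{I}=\tau$ with probability at most $2^{-q(n+1)}$. So (b) fails with probability at most
\[
3^M K^{n+1}2^{-q(n+1)}=3^M2^{-2n^2(n+1)}\le(3/4)^M<\tfrac12\,.
\]
Some choice therefore satisfies both conditions, and we fix it.

\medskip\noindent
\emph{The hypothesis space.} Let $X:=[M]\times\setb$. For $k\in[K]$ and $y\in\setb^M$ define $h_{k,y}\in\setb^X$ by
\[
h_{k,y}(i,b):=\begin{cases} y_i&\text{if } b=\sigma^k_i\,,\\ 0&\text{otherwise.}\end{cases}
\]
In words, $\sigma^k$ decides which of the two points $(i,0)$ and $(i,1)$ carries the bit $y_i$. Let
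\[
\cH_n:=\{h_{k,y}: k\in[K],\ y\in c^k+B\}\,.
\]
Whatever the value of $k$, the function $h_{k,y}^{(s)}$ gives the pair $((i,0),(i,1))$ the label $1-y_i$. By (a) every $y\in\setb^M$ occurs, so these $M$ pairs are shattered by $\cH_n^{(s)}$. This is the first half of~\eqref{eq:goal}.

\medskip\noindent
\emph{Its VC-dimension.} Write $f_k:=h_{k,c^k}$. The definition of $B$ shows that, for every block $J$ and every $y\in c^k+B$,
\begin{equation}\label{eq:close}
h_{k,y}\text{ and }f_k\text{ differ on at most $r$ points of }J\times\setb\,.
\end{equation}
Let $S\subseteq X$ with $|S|\ge q+n^2$. We show that $S$ is not shattered by $\cH_n$. No hypothesis labels both $(i,0)$ and $(i,1)$ with $1$, so we may assume that
\[
S=\{(i,\tau_i):i\in A\}
\]
for some $A\subseteq[M]$ and $\tau\in\setb^A$. The plan is to rule out all but $n$ values of $k$ by labelling most of $S$ with $1$, and then to spend one block on each value that remains.

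Call a block $J$ \emph{heavy} if $|A\cap J|>r$. There are at least $n$ heavy blocks, since otherwise
\[
|S|=|A|\le rn^2+(n-1)n<q+n^2\,.
\]
Choose distinct heavy blocks $J_1,\ldots,J_n$ and let $I:=A\setminus(J_1\cup\cdots\cup J_n)$, so that $|I|\ge q$. By (b), the indices $k$ with $\pr{\sigma^k}{I}=\pr{\tau}{I}$ can be listed as $k_1,\ldots,k_\ell$, where $0\le\ell\le n$. Define $g\in\setb^S$ by
\[
g(i,\tau_i):=\begin{cases}
1-f_{k_j}(i,\tau_i)&\text{if } i\in A\cap J_j\text{ for some } j\le\ell\,,\\
1&\text{otherwise.}
\end{cases}
\]
Suppose that $\pr{h_{k,y}}{S}=g$ for some $k\in[K]$ and $y\in c^k+B$. For each $i\in I$ we have $h_{k,y}(i,\tau_i)=1$, which forces $\sigma^k_i=\tau_i$. Hence $k=k_j$ for some $j\le\ell$. But then $h_{k,y}$ differs from $f_k$ at $(i,\tau_i)$ for every $i\in A\cap J_j$. As $J_j$ is heavy, this contradicts~\eqref{eq:close}. So $S$ is not shattered, and
\[
d(\cH_n)<q+n^2\le\alpha n^3+n^2\log(n+1)+3\log n+1+3n^2\,.
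\]
For $n\ge4$ we have $\log(n+1)\le\log n+\frac12$ and $3\log n+1\le\frac12n^2$. The right hand side is therefore at most $\alpha n^3+n^2\log n+4n^2\le\alpha n^3+3n^2\log n$, which completes the proof of~\eqref{eq:goal}.

\medskip\noindent
\emph{Arbitrary $D$.} Let $\phi(n):=\alpha n^3+3n^2\log n$. Given $D\ge\phi(4)$, take the largest integer $n$ with $\phi(n)\le D$. Then $n\le(D/\alpha)^{1/3}$ and $D<\phi(n+1)=\alpha n^3+O(n^2\log n)$, so
\[
n^3\ge\delta^*D-O(D^{2/3}\log D)\,.
\]
Add $D-d(\cH_n)$ new points to $X$, and extend each member of $\cH_n$ to them in all possible ways. The new space has VC-dimension exactly $D$, and its similarity space still shatters $n^3$ pairs. This proves the left hand inequality for $D\ge\phi(4)$. It is trivial for $D=0$, and increasing $C$ covers the finitely many remaining values.

\medskip
We turn to the right hand inequality. Let $\cH\subseteq\setb^X$ now be any space with $d(\cH)=D$, and let $U=\{(w_1,x_1),\ldots,(w_M,x_M)\}$ be any finite set of $M$ pairs, whose endpoints need not be distinct. We claim that
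\begin{equation}\label{eq:pairsauer}
\left|\pr{\cH^{(s)}}{U}\right|\le\sum_{k=0}^{D}\binom Mk2^k\,.
\end{equation}

\medskip\noindent
\emph{A Sauer lemma for pairs.} Call $S\subseteq X$ a \emph{selection} if $S=\{z_i:i\in I\}$ for some $I\subseteq[M]$ and some choice of $z_i\in\{w_i,x_i\}$. Every subset of a selection is a selection. A selection of size $k$ can be written in this form with $|I|=k$, so there are at most $\binom Mk2^k$ selections of size $k$.

We work in the algebra of functions from $\cH$ to the two-element field $\F_2$. For $x\in X$ let $e_x$ be the function $h\mapsto h(x)$. For finite $S\subseteq X$ let $e_S:=\prod_{x\in S}e_x$, with $e_\emptyset=1$. Let $W$ be the linear span of the $e_S$ for which $S$ is a selection of size at most $D$. Then $\dim W$ is at most the right hand side of~\eqref{eq:pairsauer}.

In fact $e_S\in W$ for \emph{every} selection $S$, as we see by induction on $|S|$. If $|S|>D$, then some $p\in\setb^S$ is missing from $\pr{\cH}{S}$, and so
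\[
\prod_{x\in S}\bigl(e_x+p(x)+1\bigr)=0
\]
as a function on $\cH$. Expanding the product expresses $e_S$ as a sum of functions $e_T$ with $T\subsetneq S$. Each such $T$ is a smaller selection, so $e_S\in W$.

For $g\in\pr{\cH^{(s)}}{U}$, consider the function
\[
\chi_g:=\prod_{i=1}^M\bigl(e_{w_i}+e_{x_i}+g(w_i,x_i)\bigr)\,.
\]
Its $i$th factor equals $1$ at $h$ exactly when $h^{(s)}(w_i,x_i)=g(w_i,x_i)$. Thus $\chi_g$ is the indicator function of $\{h\in\cH:\pr{h^{(s)}}{U}=g\}$. These sets are nonempty and pairwise disjoint, so the $\chi_g$ are linearly independent. On the other hand, expanding the product and using $e_x^2=e_x$ writes $\chi_g$ as a sum of functions $e_S$ in which each $S$ is a selection. Hence every $\chi_g$ lies in $W$, and~\eqref{eq:pairsauer} follows.

\medskip\noindent
\emph{The constant.} Let $t:=\frac{\alpha}{2(1-\alpha)}$, so that $0<t<1$. By~\eqref{eq:alpha},
\[
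t^{-\alpha}(1+2t)=2^{\alpha}\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}=2^{\alpha+H(\alpha)}=2\,.
\]
If $U$ is shattered by $\cH^{(s)}$, then~\eqref{eq:pairsauer} gives
\[
2^M\le\sum_{k=0}^D\binom Mk2^k\le t^{-D}\sum_{k=0}^M\binom Mk(2t)^k=t^{-D}(1+2t)^M=2^M\,t^{\alpha M-D}\,.
\]
Since $t<1$, it follows that $\alpha M\le D$. Therefore $d(\cH^{(s)})\le\delta^*D$.
\end{proof}

\section{Discussion}
The spaces in the proof of Theorem~\ref{thm:main} are large and are found by a random choice. The factor of two conjectured in~\cite{HRT15} already fails for an explicit space on sixteen points. The argument below is an instance of the Gale--Berlekamp switching game on a $4\times4$ board.

\begin{example}\label{ex:small}
Let $\cG$ consist of those $h\in\setb^{[16]}$ for which $h(1)=0$ and $h(j)\ne h(j+1)$ for at most three values of $j\in[15]$. Then
\[
d(\cG)=3\quad\text{and}\quad d(\cG^{(s)})\ge8\,.
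\]
\end{example}

\begin{proof}
The set $\{2,3,4\}$ is shattered. No four points, taken in increasing order, can be labelled $1,0,1,0$, because starting from $h(1)=0$ this would take four changes. Hence $d(\cG)=3$.

Let $v_1,v_2,\ldots,v_{16},v_1$ be an Euler circuit of the complete bipartite graph $K_{4,4}$. Each of the eight vertices occurs twice among $v_1,\ldots,v_{16}$, so
\[
U:=\{(i,j): 1\le i<j\le16,\ v_i=v_j\}
\]
consists of eight disjoint pairs. Given $g\in\setb^U$, choose any $f\in\setb^{[16]}$ with $\pr{f^{(s)}}{U}=g$. We will modify $f$, preserving this equation, until it lies in $\cG$.

For $j\in[15]$, write the bit $\one[f(j)\ne f(j+1)]$ on the edge $v_jv_{j+1}$. On the last edge $v_{16}v_1$, write the bit that makes the total number of ones odd. View these bits as a $4\times4$ matrix, with rows and columns indexed by the two sides of $K_{4,4}$. A \emph{move} at a vertex $v$ complements the row or column of $v$, and flips $f$ at the two positions where $v$ occurs. A move preserves $\pr{f^{(s)}}{U}$, and afterwards the first fifteen edges still record where $f$ changes value.

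Since the total is odd, one row differs in parity from each of the other three. Use column moves to make this row zero. A column move changes the parity of all four rows, so each of the other three rows now contains one or three ones. Apply a move to each row that contains three. The matrix then has exactly three ones, so $f$ changes value at most three times. One of $f$ and $1-f$ therefore lies in $\cG$, and both induce $g$. Thus $U$ is shattered by $\cG^{(s)}$.
\end{proof}

Theorem~\ref{thm:main} also applies to symmetric differences. Given $\cH_1,\cH_2\subseteq\setb^X$, label one copy of $X$ by a member of $\cH_1$ and a second, disjoint copy by a member of $\cH_2$. The space of all such labellings has VC-dimension $d(\cH_1)+d(\cH_2)$, and the two copies of $x$ are similar exactly when $h_1(x)=h_2(x)$. So $\cH_1\triangle\cH_2:=\{h_1+h_2:h_1\in\cH_1,\,h_2\in\cH_2\}$ satisfies
\[
d(\cH_1\triangle\cH_2)\le\delta^*\bigl(d(\cH_1)+d(\cH_2)\bigr)\,.
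\]
In particular $d(\cH\triangle\cH)\le8.81\,d(\cH)$, where direct counting gives the factor $9.09$~\cite[Lemma~A.5]{CM26}. Our spaces $\cH_n$ do not have this product form, and we do not know whether $\delta^*$ is optimal here.

For similarity spaces the leading constant is now settled, and we have $0\le\delta^*D-\Delta(D)=O(D^{2/3}\log D)$. We leave open the true order of this difference.

\end{document}
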